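# MATCHING A LEVEL OF THE SURROGATE HIERARCHY

Claude

*Autonomous unpublished manuscript*

Level $k$ of the Greenberg–Pierskalla hierarchy divides $m$ constraints into $k$ groups and replaces each group by one surrogate constraint. For programs over $N$ points, we ask how many surrogate problems must be solved, in the worst case, to find $K\ge k$ surrogate constraints that do as well as the best choice at level $k$. For fixed $m$ and disjoint groups, the answer is $O(\log N)$ if $K>m-\lceil m/k\rceil$, and $\Theta(N)$ otherwise. If groups may overlap, $K\ge k\ge2$ are fixed, and $m$ is a sufficiently large power of $\log N$, the answer is $N^{1/\lfloor K/k\rfloor}$ up to polylogarithmic factors. Only subproblems are counted, not other computation.

---

LET $X$ BE a set of $N$ points, and let $h$ map $X$ into Euclidean space $E^m$. We study feasible programs

$$P:\quad \text{Maximize } f(x):\ h(x)\le0\ \text{ and }\ x\in X,$$

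and write $z_P$ for the optimal value. A *$K$-system* is a nonnegative $K\times m$ matrix $\Lambda$. Its surrogate problem has the value

$$F(\Lambda)=\max\{f(x):\ \Lambda h(x)\le0,\ x\in X\}.$$

The system is *disjoint* if the constraints can be divided into $K$ groups, possibly empty, so that row $t$ is supported on group $t$. Let $z_K$ be the least value of $F$ over disjoint $K$-systems, and $\hat z_K$ the least value over all $K$-systems. Thus $z_P\le\hat z_K\le z_K$. Level $k$ has a *gap* if $z_k>z_P$.

Surrogate constraints are due to GLOVER.<sup>[6]</sup> For a single surrogate constraint, GREENBERG AND PIERSKALLA<sup>[8]</sup> gave a convex-hull test for a gap (their Theorem 2) and proved that $F$ is quasiconvex (their Theorem 5). They then introduced the disjoint systems and suggested using level 2 to resolve gaps. They extended several of their results to the higher levels, but not these two. Overlapping groups were introduced in reference 7.

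KARWAN AND RARDIN<sup>[9]</sup> showed that quasiconvexity fails for multiple surrogates. MÜLLER ET AL.<sup>[13]</sup> gave a convergent algorithm for $\hat z_k$. The complexity of level 1 was studied by BOROS<sup>[3]</sup> and by DOKKA, LETCHFORD, AND MANSOOR.<sup>[5]</sup> The closest lower bounds known to us concern separation by half-spaces. MEGIDDO<sup>[12]</sup> proved separation by two hyperplanes NP-complete. ALEKHNOVICH ET AL.<sup>[1]</sup> proved that learning an intersection of two half-spaces remains NP-hard when any fixed number may be used. In both results the dimension grows. MAASS AND TURÁN<sup>[10]</sup> showed that learning an intersection of two half-planes on an $n\times n$ grid, with hypotheses of the same form, takes $\Omega(n)$ counterexamples.

Here we determine how many additional surrogate constraints are needed to recover the good behavior of level 1. For $1\le k\le K\le m$, put

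$$r=\lceil m/k\rceil,\qquad K^*=m-r+1,\qquad j=\lfloor K/k\rfloor .$$

For fixed $m$, a bounded gap test and a logarithmic search are available when $K\ge K^*$ (Theorem 1). When $K<K^*$, a search among disjoint systems must in the worst case enumerate a constant fraction of $X$ (Theorem 2). Overlap does not move this threshold (Theorem 3), and the same threshold governs the complexity of explicit knapsack problems (Theorem 4). Overlap does, however, reduce the exponent of $N$ to $1/j$ (Theorem 5). For fixed $K\ge k\ge2$, this exponent is exact once polylogarithmically many constraints are allowed (Theorem 6).

### BASIC THEORY

A SYSTEM $\Lambda$ *cuts* a vector $v$ if $\Lambda v$ has a positive component. It cuts a point $x$ if it cuts $h(x)$. A *witness for level $k$* is a set of points with $f(x)>z_P$ such that every disjoint $k$-system leaves one of them uncut. A witness exists exactly when level $k$ has a gap.

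A search procedure is given $X$ and $h$, and learns about $f$ through *calls*. In a call it names a $K$-system and receives an optimal solution of the surrogate problem, together with its value. Ties are resolved by a fixed ordering of $X$. The procedure *matches level $k$* if it outputs a $K$-system with $F(\Lambda)\le z_k$.

Let $\hat Q$ be the least number of calls with which a randomized procedure matches level $k$, with probability at least $1/2$, on every program with $m$ constraints and $N$ points. Let $Q$ be the corresponding number when all systems used must be disjoint. Then $\hat Q\le Q$.

We use three classical facts.<sup>[11]</sup>

- *Helly's theorem.* If finitely many convex sets in $E^{d}$ have empty intersection, then at most $d+1$ of them already do.
- *The centerpoint theorem.* The convex hull of a finite nonempty set $L\subset E^d$ contains a point such that every closed half-space containing it contains at least $|L|/(d+1)$ points of $L$.
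- *Sauer's bound.* The sets $\{v:\lambda v>0\}$, $\lambda\in E^d$, determine at most $(N+1)^d$ subsets of any $N$ vectors in $E^d$.

**THEOREM 1.** *Let $K\ge K^*$.*

(i) *If level $K$ has a gap, then level $k$ has a witness of at most $r\binom mr$ points.*

(ii) *$Q\le\binom mr\,[\,r^2\ln(N+1)+1\,]$, and a deterministic procedure attains this bound.*

*Proof.* For each set $G$ of $r$ constraints, let $X_G$ consist of the points satisfying all constraints outside $G$. Let $\Delta_G$ be the simplex of nonnegative multipliers supported on $G$ with sum 1. A pair $(G,\lambda)$, $\lambda\in\Delta_G$, defines a disjoint $K^*$-system: retain each constraint outside $G$, and aggregate $G$ with $\lambda$.

Every disjoint $k$-system has a group of at least $r$ constraints. Choose $G$ inside that group, and let $\lambda$ be the normalized restriction of its multiplier to $G$. (If the restriction is zero, take any $\lambda\in\Delta_G$.) A point not cut by $(G,\lambda)$ is not cut by the given system. It therefore suffices to consider the pairs $(G,\lambda)$.

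(i) Fix $G$. The convex sets $\{\lambda\in\Delta_G:\lambda h(x)>0\}$, for $x\in X_G$ with $f(x)>z_P$, have empty intersection because level $K$ has a gap. By Helly's theorem, at most $r$ of them have empty intersection. The corresponding points, collected over all $G$, form a witness.

(ii) Fix $G$, and list one $\lambda\in\Delta_G$ for each subset of $X$ that occurs as $\{x:\lambda h(x)>0\}$. The list has at most $(N+1)^r$ members. Call $(G,\bar\lambda)$, where $\bar\lambda$ is a centerpoint of the list. If $x$ is returned, delete all members with $\lambda h(x)\le0$. Since $\bar\lambda h(x)\le0$, at least a fraction $1/r$ is deleted. After at most $r^2\ln(N+1)+1$ repetitions, the list is empty.

When this has been done for every $G$, each pair $(G,\lambda)$ leaves some returned point uncut. Hence the best system called has value at most $z_k$. ∎

All our lower bounds come from one kind of configuration. A *$(J,q)$-trap* for a class of systems, where $1\le q<J$, consists of a finite set $V\subset E^m$ and $J$ disjoint $k$-systems, called *keys*, such that:

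(a) each vector of $V$ is cut by all but at most $q$ keys;

(b) no system of the class cuts all of $V$.

**LEMMA 1.** *Suppose a class has a $(J,q)$-trap, and let $N>|V|$.*

(i) *There is a program on $N$ points in which every system of the class has $F>z_P$, and every witness for level $k$ has at least $J/q$ points.*

(ii) *A procedure that outputs systems of the class, and matches level $k$ with probability at least $1/2$ on all programs on $N$ points, needs at least $J/(2q)-1$ calls.*

The proof is an elimination argument of the kind used by ANGLUIN<sup>[2]</sup> for equivalence queries.

*Proof.* Let $X$ consist of $V$ and $N-|V|$ further points. Put $h(v)=v$ and $f_0(v)=1$ on $V$, and put $h=0$ and $f_0=0$ elsewhere. Every vector of $V$ is cut by some key, and so is infeasible. Thus $z_P=0$ for $f_0$, while every system of the class has $F=1$. A witness must contain an uncut point for each key, so (a) gives (i).

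For $s=1,\dots,J$, obtain $f_s$ from $f_0$ by lowering to 0 the value of each point not cut by key $s$. For this objective, $z_k=0$.

Fix the random choices of a procedure making at most $p$ calls, and run it on $f_0$. Mark the points returned, and also one point of $V$ that the output does not cut. For all but at most $q(p+1)$ values of $s$, we have $f_s=f_0$ at every marked point. For such $s$, each returned point is still the first maximizer, because $f_s\le f_0$. The run on $f_s$ is therefore identical, and its output has $F=1>z_k$. Averaging over $s$ and the random choices gives $1/2\le q(p+1)/J$. ∎

The same proof applies if a call may maximize $f$, less any known penalty, over any nonempty subset of $X$. Thus Lagrangian subproblems, composite subproblems, and direct evaluations of $f$ do not avoid the lower bounds. Note also that a trap for the $K$-systems, or for the disjoint ones, remains a trap when identically zero constraints are appended.

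### SOME PROGRAMS BELOW THE THRESHOLD

THROUGHOUT THIS section, $m$, $k$, and $K$ are fixed, with $k\le K<K^*$. In particular, $k\ge2$ and $r\ge2$. Divide the constraints into nonempty *blocks* $B_1,\dots,B_k$ of size at most $r$, with $|B_1|=r$. Every key will have these blocks as its groups. Unit vectors are denoted by $e_i$, and the vector of ones by $\mathbf 1$.

**THEOREM 2.** *If $K<K^*$, then $Q=\Theta(N)$. Moreover, there are programs in which level $K$ has a gap and every witness for level $k$ has $\Omega(N)$ points.*

*Proof.* For the upper bound, repeatedly call a disjoint $k$-system that cuts all points returned so far. No point is returned twice. When no such system remains, the best system called has value at most $z_k$. Hence $Q\le N$.

For the lower bounds, we construct a $(J,1)$-trap for the disjoint $K$-systems, for every $J\ge2$. Key $s$, $1\le s\le J$, gives constraint $i$ the weight $s+i$.

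First, put $\pm(e_i-e_{i'})$ into $V$ whenever $i$ and $i'$ lie in different blocks. Every key cuts these vectors.

Next, for a pair $\pi=\{i<i'\}$ within one block, define

$$p_\pi(\tau)=(\tau+i')e_i-(\tau+i)e_{i'}.$$

On this vector, the row of key $s$ for that block takes the value $(i'-i)(s-\tau)$, and the other rows vanish. For any two such pairs $\pi,\pi'$ in different blocks, put $y_0=y_J=0$ and, for $0<a<J$,

$$y_a=\begin{cases}p_\pi(a+\tfrac12),&a\text{ odd},\\ p_{\pi'}(a+\tfrac12),&a\text{ even}.\end{cases}$$

Put the chain $v_a=y_a-y_{a-1}$, $1\le a\le J$, into $V$. The two terms of $v_a$ are supported in different blocks. Key $s$ cuts $y_a$ exactly when $s>a$, and cuts $-y_{a-1}$ exactly when $s<a$. So it cuts $v_a$ unless $s=a$, which proves (a).

To prove (b), take a disjoint $K$-system. If one of its groups contains constraints $i,i'$ from different blocks, then one of $\pm(e_i-e_{i'})$ is uncut.

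Otherwise its groups refine the blocks. At least two blocks then contain a group with more than one member, since otherwise there would be at least $m-r+1>K$ groups. Choose pairs $\pi,\pi'$ inside two such groups, in different blocks, and suppose their whole chain is cut. Then $y_1=v_1$ is cut. If $y_{a-1}$ is cut, the only row that is nonzero on it is positive on it. That row is negative on $v_a$, so cutting $v_a$ requires cutting $y_a$. By induction $y_J=0$ is cut, which is impossible.

Finally, $|V|\le m^2+m^4J$. Apply Lemma 1 with $J$ proportional to $N$. ∎

**COROLLARY 2.1.** *For fixed $m$ and $k$, all gaps at level $k$ have witnesses of bounded size if, and only if, $k\in\{1,m-1,m\}$.*

*Proof.* Take $K=k$ in Theorems 1 and 2. The inequality $k\ge K^*$ is equivalent to $m>k(m-k)$, which holds exactly for these values of $k$. ∎

The preceding argument used disjointness. A larger trap works for all systems.

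**THEOREM 3.** *If $K<K^*$, there is $c>0$ such that $\hat Q\ge N^c$ for all large $N$. For such $N$ there are also programs with $\hat z_K>z_P$ in which every witness for level $k$ has at least $N^c$ points.*

*Proof.* Regard the components of $v\in E^m$ in block $B_t$ as the coefficients of a polynomial $v_t$ of degree less than $|B_t|$. Let $J\ge r$. Key $s$, $1\le s\le J$, has the weights $1,s,s^2,\dots$ in each block, so its $t$th row gives $v_t(s)$.

Let $L$ be the subspace on which $v_1+\dots+v_k$ is the zero polynomial. The $m-r$ components outside $B_1$ are free coordinates on $L$. Put $U=k^2r^2(J+1)^{2r}$. Let $V$ consist of the vectors $v-k\mathbf 1$, where $v\in L$ is integral and its free coordinates have largest absolute value $U$.

If key $s$ does not cut $v-k\mathbf 1$, then $v_t(s)\le krJ^{r-1}$ for every $t$. These values sum to zero, so $|v_t(s)|\le k^2rJ^{r-1}$. If this held for $r$ distinct keys, Lagrange interpolation would bound every coefficient of every $v_t$ in absolute value by

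$$r\cdot k^2rJ^{r-1}\cdot(J+1)^{r-1}<U,$$

a contradiction. Thus (a) holds with $q=r-1$.

Now let $\Lambda$ be any $K$-system. Since $K\le\dim L$, the map $\Lambda:L\to E^K$ either has a nontrivial kernel or is bijective. In both cases some nonzero $u\in L$ has $\Lambda u\le0$. Scale $u$ by a positive factor so that its free coordinates have largest absolute value $U$. Round them to nearest integers, and let $v\in L$ be the vector they determine. No component changes by more than $k$. Hence $v-k\mathbf 1\le u$, and this member of $V$ is uncut.

This proves (b). Since $|V|\le(2U+1)^{m-r}$ is polynomial in $J$, Lemma 1 gives the result. ∎

The threshold does not depend on concealing the objective. Recall that deciding a quantified Boolean formula of the form $\exists s\,\forall y\,\phi(s,y)$ is complete for the class $\Sigma_2^p$.<sup>[14]</sup>

**THEOREM 4.** *Fix any $k\le K\le m$, and consider 0–1 knapsack problems with $m$ constraints, positive integer data written in binary, and $X$ the full cube. The task of distinguishing instances with $z_k=z_P$ from instances with $\hat z_K>z_P$ is*

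(i) *solvable in polynomial time with an NP oracle if $K\ge K^*$;*

(ii) *$\Sigma_2^p$-hard if $K<K^*$.*

In particular, it is $\Sigma_2^p$-hard to decide whether level 2 closes the gap of a knapsack problem with four constraints.

*Proof.* (i) Compute $z_P$ with the oracle. Then ask whether, for every set $G$ of $r$ constraints, $X_G$ contains a set of at most $r$ points with $f>z_P$ that no $\lambda\in\Delta_G$ cuts entirely. This question is in NP, since proposed points can be checked by linear programming. By the proof of Theorem 1, the answer is yes if $\hat z_K>z_P$ and no if $z_k=z_P$.

(ii) Given $\exists s\,\forall y\,\phi(s,y)$, identify the assignments to $s$ with $1,\dots,J$, adding dummy variables if needed to make $J\ge r$. Use the trap of Theorem 3. Let $V'$ consist of those $v\in V$ such that, for each key $s$ not cutting $v$, some $y$ falsifies $\phi(s,y)$. If the formula is true, some key cuts all of $V'$. If it is false, $V'=V$.

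The keys that do not cut $v$ are the integers in $[1,J]$ satisfying $k$ polynomial inequalities of fixed degree. There are at most $r-1$ of them, and they can be listed in polynomial time by isolating real roots. We can therefore construct a polynomial-size circuit that verifies $v\in V'$ from the binary digits of $v$, shifted to be nonnegative, and $r-1$ strings $y$.

We convert the circuit to one equation in the standard way. Write it with NAND gates, and express a gate with inputs $\alpha,\beta$ and output $\gamma$ as $\alpha+\beta+2\gamma+\delta=3$, where $\delta$ is a new 0–1 variable. Require the output to equal 1. For each input $\alpha$, add $\alpha+\alpha'=1$ with a new variable $\alpha'$. All left sides lie between 0 and 5. Combining the equations with weights $1,6,6^2,\dots$ thus gives an equivalent equation $wx=w_0$ with positive integer data. There is an integral affine map $\ell$ that takes its 0–1 solutions onto $V'$.

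Let the integer $M$ exceed the sum of the absolute values of all coefficients and constant terms of $\ell$. Define

$$f(x)=wx,\qquad h(x)=\ell(x)+M(wx-w_0)\mathbf 1 .$$

This is a knapsack problem with positive data. Points with $wx<w_0$ are feasible. Points with $wx>w_0$ violate every constraint, and so are cut by every key. Points with $wx=w_0$ give exactly the vectors $h(x)\in V'$, all of which are infeasible.

If the formula is true, one key cuts every infeasible point, and $z_k=z_P$. If it is false, property (b) gives $\hat z_K\ge w_0>z_P$. ∎

### GENERALIZATIONS

WE NOW LET $m$ grow and determine what is gained by overlap. The procedure below imposes several randomly chosen $k$-systems at once. Sampling from the hypotheses consistent with past answers is a familiar device in learning theory; see BSHOUTY ET AL.<sup>[4]</sup>

**THEOREM 5.** *For all $k\le K\le m$, with $j=\lfloor K/k\rfloor$,*

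$$\hat Q\le\big\lceil\,2(2N)^{1/j}\,[\,km\ln(N+1)+1\,]\,\big\rceil .$$

*If $\hat z_K>z_P$, then level $k$ has a witness with at most this many points.*

*Proof.* By Sauer's bound, we can list at most $(N+1)^{km}$ $k$-systems so that every $k$-system cuts the same points as some member of the list. Draw $j$ members independently and uniformly, and call the system formed by all their rows. Delete every member that does not cut the returned point. Repeat until the list is empty or the stated number of calls is reached.

Put $\kappa=(2N)^{-1/j}$. A point left uncut by less than a fraction $\kappa$ of the current list survives all $j$ draws with probability less than $1/(2N)$. With probability at least $1/2$, no such point survives, and then at least a fraction $\kappa$ of the list is deleted. Each round therefore multiplies the expected length of the list by at most $1-\kappa/2$. At the end, the expected length is at most $1/e$, so the list is empty with probability greater than $1/2$.

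In that event every $k$-system leaves a returned point uncut. The best system called thus has value at most $\hat z_k\le z_k$. If $\hat z_K>z_P$, all returned points have $f>z_P$, and they form a witness. ∎

This procedure wastes $K-jk$ rows and makes no attempt to share rows among the systems drawn. Nevertheless, its exponent cannot be improved.

**THEOREM 6.** *Fix $2\le k\le K$, and let $j=\lfloor K/k\rfloor$. There is a constant $c$ such that, for all large $N$ and all $m\ge(\log N)^c$,*

$$\hat Q\ge N^{1/j}/(\log N)^c .$$

*There are also programs with $\hat z_K>z_P$ in which every witness for level $k$ has at least this many points. Both assertions hold with $h$ integral and bounded in absolute value by $(\log N)^c$.*

The keys will be indexed by the vertices of a cube, which we divide into a bounded number of cells. Each cell supplies $k$ vectors in $E^K$. A basis of $E^K$ can use all $k$ vectors of at most $j$ cells. With the right basis, we can construct an uncut vector that is cut by every key except one in each of those cells.

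*Proof.* **The keys.** Let $n$ be large in terms of $K$. Put

$$D=6K+2,\qquad d=\sum_{i\le D}\binom ni,\qquad R=nd,$$

so that $R\ge n^2$. Use $kd$ constraints. Identify $v\in E^{kd}$ with the coefficients of $k$ multilinear polynomials $v_1,\dots,v_k$ of degree at most $D$ on $\{0,1\}^n$.

For each $\sigma\in\{0,1\}^n$ there is a key whose $t$th row is $v\mapsto v_t(\sigma)$. The entries of this row are 0 or 1, and their sum is at most $d$. The rows have disjoint supports.

For $T\subset\{1,\dots,n\}$ with $|T|\le D$, a *$T$-cell* is a subcube obtained by fixing the coordinates in $T$. Let $e(t,C)$ be the vector whose $t$th polynomial is the indicator of the cell $C$ and whose other polynomials vanish. Its components are $0$ or $\pm1$.

If $|T|<D$ and $\tau\in C$, define

$$e^*(C,\tau)=\sum_{l\notin T}e\big(1,\{\sigma\in C:\sigma_l\ne\tau_l\}\big).$$

Its first polynomial equals the Hamming distance from $\tau$ on $C$, and vanishes off $C$.

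**The set $V$.** Let $V$ consist of all vectors

$$v=R\sum_{C\notin\mathcal C}e(t_C,C)+R^4\sum_{C\in\mathcal C}e^*(C,\tau^C)-\sum_{t,C}a_{t,C}\,e(t,C)-K\mathbf 1. \tag{1}$$

Here $|T|<D$, the sums run over $T$-cells, and $\mathcal C$ is a set of at most $j$ of these cells. Also $t_C\in\{1,\dots,k\}$ and $\tau^C\in C$. The $a_{t,C}$ are integers satisfying

$$|a_{t,C}|\le R^6,\qquad a_{t_C,C}=0\ \ (C\notin\mathcal C),\qquad |a_{1,C}|\le R^4-R\ \ (C\in\mathcal C). \tag{2}$$

There are at most $2^{jn}$ choices of the points $\tau^C$. Since there are fewer than $2^D$ cells, there are only polynomially many choices of everything else. Hence $|V|\le2^{jn}n^{c_1}$ for a constant $c_1$. The components of $v$ are integers of size polynomial in $n$.

Let $\sigma$ be different from all the $\tau^C$, and let $C$ be its cell. If $C\notin\mathcal C$, then $v_{t_C}(\sigma)\ge R-Kd>0$. If $C\in\mathcal C$, then $v_1(\sigma)\ge R^4-(R^4-R)-Kd>0$. Thus (a) holds with $J=2^n$ and $q=j$.

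**Choice of a basis.** To prove (b), let $\Lambda$ be any $K$-system, and scale its nonzero rows to have sum 1. Put $y(t,C)=\Lambda e(t,C)$, a vector in $[-1,1]^K$.

A *frame* over $T$, where $|T|\le D$, is a list $B$ of $K$ labeled columns. Each is either a column $y(t,C)$, labeled $(t,C)$ with $C$ a $T$-cell, or one of the *slack columns* $R^{-6}e_i$ of $E^K$. A cell $C$ is *full* if all $k$ labels $(1,C),\dots,(k,C)$ occur. Let $\varphi(B)$ be the number of full cells, so that $\varphi(B)\le j$.

Choose $T$ and $B$ to maximize

$$|\det B|\;R^{-|T|-2\varphi(B)}. \tag{3}$$

This is the maximum-determinant choice of Auerbach's lemma, with two penalties added. The frame of all slack columns over $T=\emptyset$ gives the value $R^{-6K}$. Every frame has $|\det B|\le K!\le R$. Therefore the chosen $B$ is a basis, and $|T|\le6K+1<D$.

All coordinates below are taken in this basis. By Cramer's rule, a coordinate is the factor by which the determinant changes when the corresponding column is replaced. Replacing one column creates at most one full cell. Maximality of (3) thus gives, for every $t$ and every $T$-cell $C$,

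$$\text{each coordinate of } y(t,C) \text{ has absolute value at most } R^2. \tag{4}$$

**Splitting a full cell.** Fix a full cell $C$ and an index $l\notin T$. Let $C^0$ and $C^1$ be the halves of $C$ on which $\sigma_l=0$ and $\sigma_l=1$. Put $\eta=2^K/R\le1$.

Suppose $B'$ is obtained from $B$ by replacing one or two columns with columns of the form $y(t,C^u)$, $u\in\{0,1\}$. Each remaining column $y(t,C')$ is the sum of the columns of the two halves of $C'$ determined by $\sigma_l$. By multilinearity, $\det B'$ is a sum of at most $2^K$ determinants of frames over $T\cup\{l\}$. Maximality of (3) gives

$$\frac{|\det B'|}{|\det B|}\le\begin{cases}2^KR&\text{if each of these frames has at most }\varphi(B)\text{ full cells},\\ \eta&\text{if each has at most }\varphi(B)-1\text{ full cells}.\end{cases} \tag{5}$$

First replace a single column by $y(t,C^u)$. In the resulting frames, a half can be full only if its parent is full in $B$. No parent carries more than $k+1<2k$ labels, so at most one of its halves is full. Hence

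$$\text{each coordinate of } y(t,C^u) \text{ has absolute value at most } 2^KR. \tag{6}$$

Suppose the replaced label is $(t',C')\ne(t,C)$, where $C'$ is full. Then no label of type $t'$ remains within $C'$, so neither half of $C'$ is full. Hence

$$\text{the coordinate of } y(t,C^u) \text{ at such a label has absolute value at most } \eta. \tag{7}$$

It remains to control the coordinate $\rho_u$ of $y(1,C^u)$ at $(1,C)$. Let $\rho'_u$ be the coordinate of $y(2,C^u)$ at $(2,C)$. Replace the columns $(1,C)$ and $(2,C)$ by $y(1,C^u)$ and $y(2,C^{1-u})$. Types 1 and 2 now lie in different halves of $C$, so neither half can be full, and the second case of (5) applies.

The ratio of determinants is a $2\times2$ determinant of coordinates. Its diagonal entries are $\rho_u$ and $\rho'_{1-u}$, and its other entries are bounded by (7). Consequently

$$|\rho_u\,\rho'_{1-u}|\le\eta+\eta^2\le2\eta\qquad(u=0,1).$$

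Since $\rho'_0+\rho'_1=1$, some $u$ has $|\rho'_{1-u}|\ge1/2$. For this $u$,

$$|\rho_u|\le4\eta. \tag{8}$$

Set $\tau^C_l=1-u$. Doing this for every $l\notin T$ defines a point $\tau^C\in C$. The halves that occur in $e^*(C,\tau^C)$ are precisely those chosen in (8).

**An uncut vector.** Let $\mathcal C$ be the set of full cells. For each other cell $C$, choose $t_C$ so that the label $(t_C,C)$ is not in $B$. Put

$$v^0=\sum_{C\notin\mathcal C}e(t_C,C)+R^3\sum_{C\in\mathcal C}e^*(C,\tau^C),$$

and let $\alpha_\beta$, $\beta\in B$, be the coordinates of $\Lambda v^0$. By (4) and (6), for large $n$,

$$|\alpha_\beta|\le2^DR^2+jn2^KR^4\le R^5 .$$

For $C\in\mathcal C$, the estimates (4), (7), and (8) give the stronger bound

$$|\alpha_{(1,C)}|\le2^DR^2+4jn\eta R^3=(2^D+4jn2^K)R^2\le R^3/2 .$$

Let $a_{t,C}$ be an integer nearest to $R\alpha_{(t,C)}$ if $(t,C)$ is in $B$, and zero otherwise. These integers satisfy (2), so (1) defines a vector $v\in V$.

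Now $\Lambda(v+K\mathbf 1)=R\Lambda v^0-\sum a_{t,C}\,y(t,C)$. In this vector, each cell column of $B$ has a coefficient of absolute value at most $1/2$. The slack columns contribute at most $R\cdot R^5\cdot R^{-6}=1$ to each component. Every component is therefore at most $K/2+1\le K$. Since each nonzero row of $\Lambda$ sums to 1, we obtain $\Lambda v\le0$. This proves (b).

Given $N$, take the largest $n$ with $2^{jn}n^{c_1}<N$. Then $n\le\log_2N$ and $2^n\ge\frac12N^{1/j}(n+1)^{-c_1/j}$. The number $kd$ of constraints and the size of the data are polynomial in $n$. Append zero constraints to reach $m$, and apply Lemma 1. ∎

### SUMMARY AND CONCLUSIONS

TABLE I COLLECTS the bounds on the number of calls.

TABLE I
CALLS NEEDED TO MATCH LEVEL $k$ WITH $K$ SURROGATE CONSTRAINTS ($k$ AND $K$ FIXED)

| | Disjoint groups | Overlapping groups |
|---|---|---|
| $m$ fixed, $K\ge K^*$ | $O(\log N)$ | $O(\log N)$ |
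| $m$ fixed, $K<K^*$ | $\Theta(N)$ | between $N^{\Omega(1)}$ and $O(N^{1/\lfloor K/k\rfloor}\log N)$ |
| $k\ge2$, $m$ a sufficiently large power of $\log N$ | $\Theta(N)$ | $N^{1/\lfloor K/k\rfloor}$, up to polylogarithmic factors |

For level 2 and fixed $m$, the conclusion is that $\lfloor m/2\rfloor+1$ surrogate constraints are necessary and sufficient for a logarithmic search. With many constraints, three overlapping surrogates are essentially no better than two in the worst case, while four reduce the number of calls from about $N$ to about $\sqrt N$.

Two questions remain open. We have not determined the exponent for overlapping groups when $m$ is fixed. Also, the procedures of Theorems 1 and 5 maintain large lists of multipliers, and we make no claim about their running time. It would be useful to identify structured programs for which the sampling in Theorem 5 can be carried out quickly.
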